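# Exact Posterior Recovery for Dependence-Weighted Naive Bayes from a Single Trace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive Bayesian Dependence Naive Bayes (ABD-NB) discounts dependent features by a harmonic rule, then rescales the weights to sum to a spectral effective dimension. Its main guarantee is that it recovers the Bayes posterior when one of several conditionally independent features is duplicated. The existing proof computes the spectrum of the dependence matrix, evaluates the effective dimension, evaluates the total weight, and compares the two. We show that none of these evaluations is needed: both quantities are the trace of the matrix that averages over copies. The resulting proof uses no auxiliary lemma and gives every part of the theorem. It also allows all features to be duplicated at once, with arbitrary multiplicities.

**Keywords**

naive Bayes, feature weighting, duplicated features, effective dimension, trace

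## Introduction

Naive Bayes (NB) adds one log-likelihood term per feature, so a measurement recorded $r$ times contributes $r$ terms. Giving each copy the weight $1/r$ cancels the repetition. The ABD-NB classifier of Touza et al. (2026) obtains such weights from pairwise dependences, and then multiplies them by a factor built from the eigenvalues of the dependence matrix. Their Theorem 1 states that the complete procedure returns the Bayes posterior under duplication. The one step that goes beyond substitution is showing that this factor equals 1.

### Our approach

Under duplication, the dependence matrix with unit diagonal *sums* a vector over each group of copies. Multiplying its rows by the harmonic weights gives the matrix that *averages* over each group. We take the trace of this averaging matrix in two bases. The coordinate basis gives the total weight, and an eigenbasis of the dependence matrix gives the effective dimension.

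### Contributions

- **A simpler proof.** We prove the recovery theorem without a block decomposition, eigenvalue multiplicities, or the value of either side of the rescaling ratio.
- **A wider statement.** The same argument covers any number of duplicated features and any positive exponent in the harmonic rule.

### Organisation

After reviewing earlier work, we fix the setting and recall the classifier. We then prove the theorem and compare the two proofs.

## Related Work

### Feature-weighted naive Bayes

Zaidi et al. (2013) advocate weights as a remedy for violations of conditional independence, with a copied attribute as a basic example. The closest work is Touza et al. (2026), to whom the classifier and the recovery theorem are due. Theirs is the only earlier proof of the complete statement that we know. Our treatment of parts (i) and (iii) follows theirs; the new argument is for part (ii).

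### Effective dimension and duplicate-invariant weights

The spectral formula comes from Li and Ji (2005), who designed it so that identical tests count once. Deng et al. (2022) define an effective number of variables by adding the reciprocal row sums of squared correlations, which is the total harmonic weight for Pearson dependence with the default exponent. Lin and Lin (2026, Appendix A.2) observe that the total inverse-density weight is unchanged when a copy joins an isolated group of identical items.

### Averaging matrices

Our two devices are classical. Vectors that are constant on the cells of a partition are the basic tool in the theory of equitable partitions (Godsil and Royle 2001, Chapter 9). Counting degrees of freedom by the trace of a projection is familiar from regression (Hoaglin and Welsch 1978), and our averaging matrix is the hat matrix of a one-way layout. We claim only their application to this theorem.

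## Background and Problem Formulation

### Setting and notation

Let $Y\in\{1,\dots,K\}$ have priors $\pi_c>0$. Let $Z_1,\dots,Z_m$ be conditionally independent given $Y$, with class-conditional densities $p_a(\cdot\mid c)$. The observed features are

$$X_i=Z_{s(i)},\qquad i=1,\dots,d,$$

where $s$ maps $\{1,\dots,d\}$ onto $\{1,\dots,m\}$. We call the sets $s^{-1}(a)$ *groups* and write $r_a\ge1$ for their sizes. The setting of Touza et al. (2026, Theorem 1) is $(r_1,\dots,r_m)=(r,1,\dots,1)$.

As in that theorem, we work at the population level: the priors, one-dimensional densities and dependences are the true ones. The dependence measure takes the value 0 on independent pairs and 1 on identical pairs.

### The ABD-NB rule

Let $D$ be the matrix of pairwise within-class dependences, with zero diagonal. In our setting it is the same in every class, so pooled and class-specific weights coincide. Put $R=D+I$, with eigenvalues $\lambda_1,\dots,\lambda_d$. The harmonic weights at strength $\gamma=1$ and exponent $\kappa>0$ are

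$$\tilde w_i=\frac{1}{1+\sum_{j\ne i}D_{ij}^{\kappa}}. \tag{1}$$

The effective dimension $M_{\rm eff}$ is $\sum_k f(\lambda_k)$, clipped to $[1,d]$, where

$$f(\lambda)=\mathbf 1\{\lambda\ge1\}+\lambda-\lfloor\lambda\rfloor .$$

We use only that $f(0)=0$ and that $f=1$ on the positive integers. The final weights and the score are

$$w_i=\frac{M_{\rm eff}}{\sum_j\tilde w_j}\,\tilde w_i,\qquad S_c^{\rm ABD}(x)=\log\pi_c+\sum_{i=1}^d w_i\log p_{s(i)}(x_i\mid c). \tag{2}$$

The reported posterior is proportional to $\exp S_c^{\rm ABD}(x)$. Replacing every $w_i$ by 1 gives the NB score $S_c^{\rm NB}$.

## Theoretical Analysis

**Theorem 1. Posterior recovery under arbitrary duplication.** *In the setting above, for every $\kappa>0$:*

*(i) each copy of $Z_a$ has harmonic weight $1/r_a$;*

*(ii) the rescaling factor in (2) equals 1, so these are also the final weights;*

*(iii) the ABD-NB score is the Bayes score of $Z$,*

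$$S_c^{\rm ABD}(x)=\log\pi_c+\sum_{a=1}^m\log p_a(z_a\mid c), \tag{3}$$

*and ABD-NB attains the Bayes posterior and the Bayes risk. Wherever the scores are finite,*

$$S_c^{\rm NB}(x)-S_c^{\rm ABD}(x)=\sum_{a=1}^m(r_a-1)\log p_a(z_a\mid c). \tag{4}$$

*Proof.* (i) Two features are identical if they share a group and conditionally independent otherwise. Hence $R_{ij}=\mathbf 1\{s(i)=s(j)\}$, and (1) gives $\tilde w_i=1/r_{s(i)}$.

(ii) Let $W=\operatorname{diag}(\tilde w)$. We claim that every eigenvector $v$ of $R$, with eigenvalue $\lambda$, satisfies

$$WRv=f(\lambda)\,v. \tag{5}$$

If $\lambda=0$, both sides vanish. Otherwise $v=Rv/\lambda$ is constant on groups, because $(Rv)_i$ is the sum of $v$ over the group of $i$. Therefore

$$\lambda v_i=(Rv)_i=r_{s(i)}v_i\qquad\text{for all } i.$$

This gives $WRv=v$. At a coordinate with $v_i\ne0$ it also shows that $\lambda$ is a positive integer, so $f(\lambda)=1$, and (5) follows.

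Since $R$ is symmetric, it has a basis of eigenvectors. Taking the trace of $WR$ in that basis and in the coordinate basis gives

$$\sum_k f(\lambda_k)=\operatorname{tr}(WR)=\sum_i\tilde w_i .$$

Each $\tilde w_i$ lies in $[1/d,1]$, so the clipping has no effect and the factor is 1.

(iii) The term $\log p_a(z_a\mid c)$ occurs $r_a$ times in each score, with weight $1/r_a$ in ABD-NB and weight 1 in NB. This gives (3) and (4). By conditional independence, (3) is the log joint density of $(Z,Y)$, so normalising its exponential gives $\mathbb P(Y=c\mid Z)$. This equals $\mathbb P(Y=c\mid X)$, since $X$ and $Z$ determine each other. Choosing its largest entry minimises the conditional probability of error, and so attains the Bayes risk. ∎

For $(r_1,\dots,r_m)=(r,1,\dots,1)$, the weights are $1/r$ on the copies of $Z_1$ and 1 elsewhere, and (4) becomes $(r-1)\log p_1(z_1\mid c)$. This is the full statement of Touza et al. (2026, Theorem 1).

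**Corollary 1. Value of the effective dimension.** *In the same setting, $M_{\rm eff}=m$.*

*Proof.* By (ii), $M_{\rm eff}$ is the total harmonic weight. By (i), each of the $m$ groups has total weight 1. ∎

**Remark 1.** *Corollary 1 includes the values $d$ under independence and $d-r+1$ under a single duplication, which are parts (ii) and (iii) of Lemma 1 in Touza et al. (2026). Their proof of recovery needs the latter value as an input. Here it is a by-product.*

## Discussion

### What is simplified

The original argument for (ii) splits $R$ into an all-ones block and an identity block and lists their eigenvalues with multiplicities. It sums $f$ over that list, sums the weights separately, and matches the totals through $d=m+r-1$. Identity (5) and one trace replace all of these steps. The only outside facts used are that a real symmetric matrix has an eigenbasis and that the trace does not depend on the basis.

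The identity also explains why the totals agree. It says that $f(R)=WR$, so each individual harmonic weight is a diagonal entry of the matrix whose trace defines the effective dimension.

### Limitations

*Size of the gain.* The original proof is already short and elementary. The saving is the removal of its spectral lemma and of the comparison of totals; parts (i) and (iii) remain direct substitutions.

*Exact copies.* The integrality of the eigenvalues is essential, and the conclusion does not extend by continuity to near-copies. For $d=2$ and $D_{12}=\rho\in(0,1)$, the eigenvalues are $1\pm\rho$. Then $M_{\rm eff}=2$ and both final weights equal 1, however close $\rho$ is to 1.

*Population level.* Like the original theorem, ours makes no claim about weights estimated from a sample.

## Conclusion

Under duplication, the total harmonic weight and the spectral effective dimension are the trace of the same averaging matrix. The rescaling step of ABD-NB therefore leaves the weights unchanged, each underlying feature enters the score once, and the classifier returns the Bayes posterior.
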